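# A sharp Kantorovich theorem for random quadratic variational inequalities over convex cones

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Argyros and Hilout obtained in [2] quadratic error bounds for the generalized Newton method applied to $f(u)+g(u)\ni0$, under a weak Kantorovich condition. Conditions of this kind are only sufficient.

We find the exact threshold for a Gaussian model in dimension $n\to\infty$. Here $f$ is the identity minus an isotropic random quadratic map with independent components, and $g$ is the normal cone operator of any closed convex cone whose statistical dimension is proportional to $n$. Below the threshold, a solution exists with high probability. The Newton iterates, started at $0$ and chosen with least norm, obey a quadratic error bound, up to a term that vanishes for each fixed step as $n\to\infty$. Above the threshold, a ball of subcritical radius contains no solution, and the iteration cannot stay in it. For mixed complementarity problems below the threshold, the whole Newton sequence converges quadratically.

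RESUMEN

Argyros y Hilout obtuvieron en [2] cotas cuadráticas del error para el método de Newton generalizado bajo una condición que es sólo suficiente.

Hallamos el umbral exacto, en bolas de radio subcrítico y cuando $n\to\infty$, para un modelo cuadrático gaussiano isótropo sobre conos convexos cerrados de dimensión estadística proporcional a $n$. Bajo el umbral, cada iterado de norma mínima cumple asintóticamente una cota cuadrática. Sobre él, con alta probabilidad, esas bolas no contienen soluciones.

## 1 Introduction

Let $H=\mathbb R^n$, with inner product $(\cdot,\cdot)$. Let $K=K_n$ be a closed convex cone in $H$, and let $g$ be the subdifferential of its indicator function. Then $g$ is maximal monotone, and $(I+g)^{-1}$ is the metric projection $\Pi$ onto $K$. For a smooth map $f\colon H\to H$, we consider the generalized equation

$$f(u)+g(u)\ni0. \tag{1.1}$$

This variational inequality covers systems of equations, and nonlinear, second–order cone and semidefinite complementarity problems. The generalized Newton method (GNM) of Josephy [14] replaces it by the subproblems

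$$f(u_k)+f'(u_k)(u_{k+1}-u_k)+g(u_{k+1})\ni0,\qquad k=0,1,\dots \tag{1.2}$$

We start at $u_0=0$. If (1.2) has several solutions, we take one of least norm.

The Kantorovich theorem [15] was carried over to (1.1) by Uko [18]. Its hypothesis was weakened by Uko and Argyros [19], and Argyros and Hilout [2] gave quadratic estimates under the weaker hypothesis. For $f'(u_0)=I$ it reads

$$\Big(4M_0+M+\sqrt{M^2+8M_0M}\Big)\eta\le4, \tag{1.3}$$

where $M$ and $M_0$ are the Lipschitz and center–Lipschitz constants of $f'$, and $\eta$ bounds the first step. Further conditions appear in [3], [9], [17].

The aim of this work is to tell from the data whether the method will converge. But no condition on $M_0$, $M$, $\eta$ alone can go beyond $2M_0\eta\le1$, since otherwise the equation $M_0u^2/2-u+\eta=0$ has no root. That obstruction is one–dimensional. We ask where the threshold lies for a typical problem of large dimension, and which scalar sequence then governs the error.

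We use the isotropic Gaussian model

$$f(u)=u-\phi(u),\qquad \phi(u)=\sum_{p=0}^d\sqrt{c_p}\;G_p\,u^{\otimes p}. \tag{1.4}$$

The degree $d\ge2$ and the numbers $c_p\ge0$ are fixed, with $c_0,c_d>0$. The $n\times n^p$ matrices $G_p$ have independent $N(0,1/n)$ entries. The cones are deterministic, and our only assumption on them is

$$\delta_n:=\mathbb E\|\Pi Z\|^2\longrightarrow\delta>0,\qquad Z\sim N(0,I/n). \tag{1.5}$$

The number $n\delta_n$ is the statistical dimension of $K$ [1]. We have $\delta=1$ for $K=H$, and $\delta=1/2$ for every self–dual cone. Put

$$\xi(t)=\delta\sum_{p=0}^dc_pt^p,\qquad F(t)=\xi(t)-t. \tag{1.6}$$

The condition that replaces (1.3) is

$$F(t)<0\quad\text{for some }t>0. \tag{1.7}$$

For $d=2$ it says that $\delta\,(c_1+2\sqrt{c_0c_2})<1$. When it holds, let $t^\star$ be the least positive zero of $F$, and define

$$\tau_0=0,\qquad \tau_{k+1}=\tau_k-F(\tau_k)/F'(\tau_k). \tag{1.8}$$

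Throughout, "w.h.p." means with probability tending to $1$ as $n\to\infty$, and $o(1)$ denotes a quantity tending to $0$ in probability. We call the ball $\{\|u\|^2\le T\}$ *subcritical* if $\xi'(T)<1$. This corresponds to the restriction $M\|u-u_0\|<1$ of the classical theory. We prove the following.

* If $d=2$ and (1.7) holds, then for every sequence of cones satisfying (1.5) there is w.h.p. a solution $u^\star$ in a subcritical ball, and $\|u_{k+4}-u^\star\|^2\le3(t^\star-\tau_k)+o(1)$ for each fixed $k$.
* If moreover $K=\mathbb R_+^l\times\mathbb R^{n-l}$, then w.h.p. the whole sequence $\{u_k\}$ converges quadratically to $u^\star$.
* If (1.7) fails, then w.h.p. a given subcritical ball contains no solution, and (GNM) breaks down or leaves the ball within a bounded number of steps.

The statements on existence and on failure hold for every degree. So does the error estimate when $K$ is a subspace, and there it becomes the equality $\|u_k-u^\star\|^2=t^\star-\tau_k+o(1)$. For $d\ge3$ and other cones we do not prove convergence of (GNM). We make no claim about solutions outside the subcritical balls. Example 1 shows that (1.7) reaches well beyond (1.3), into a range where the subproblems are not monotone.

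Related Gaussian models have been used to count equilibria [10], to design solvers for polynomial systems [16], and to describe gradient span methods [5], which do not include Newton's method. Random linear complementarity problems are analyzed in [13] in the positive definite range. The subspace case was suggested by the expansion of Newton iterates over trees in [8].

We use the conditioning technique of Bolthausen [6] and Bayati and Montanari [4], together with Gordon's inequality [11]. The idea of applying a Gaussian comparison after such conditioning is due to Celentano [7]. The new ingredients are Lemma 2.3, which majorizes the limiting iteration for all cones at once, and Lemma 2.6, which controls every bounded solution of the subproblems.

## 2 Semilocal analysis of (GNM) with random data

We first recall the classical facts about the majorizing sequence [15], [12].

**Lemma 2.1.** *Under (1.7), $\xi'(t^\star)<1$, and $\{\tau_k\}$ increases to $t^\star$ quadratically. If*

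$$F(t)=(\bar t-t)^2-\sigma^2,\qquad 0<\sigma<\bar t, \tag{2.1}$$

*then $t^\star=\bar t-\sigma$ and $t^\star-\tau_k=\varepsilon_k$, where*

$$\varepsilon_k=\frac{2\sigma\,\vartheta^{2^k}}{1-\vartheta^{2^k}},\qquad \vartheta=\frac{\bar t-\sigma}{\bar t+\sigma}. \tag{2.2}$$

We use (2.2) for negative integers $k$ as well. Then $\varepsilon_{k+1}=\mathcal N(\varepsilon_k)$ for all $k$, where $\mathcal N(y)=y^2/(2\sigma+2y)$ is increasing for $y\ge0$.

We next study the deterministic relations that the iterates will satisfy in the limit. For a Euclidean space $V$, let

$$\mathcal F=\mathbb R\oplus V\oplus\dots\oplus V^{\otimes d}\oplus\mathbb Re_*,$$

where $e_*$ is an additional unit vector. Define maps into $e_*^\perp$ by

$$\Phi(x)=\big(\sqrt{\delta c_p}\,x^{\otimes p}\big)_{p=0}^d,\qquad \Phi_x(y)=\Phi(x)+\Phi'(x)(y-x).$$

Differentiating $(\Phi(x),\Phi(x'))=\xi(q)$, where $q=(x,x')$, gives

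$$(\Phi_x(y),\Phi_{x'}(y'))=\xi(q)+\xi'(q)\big((y,y')-q\big)+\xi''(q)\,(y-x,x')\,(x,y'-x'). \tag{2.3}$$

A *profile* is a nondecreasing $1$–Lipschitz function $\psi$ on $[-1,1]$ that is convex on $[0,1]$ and has $\psi(1)=1$. Put $\Lambda(W,S)=S\psi(W/S)$ for $|W|\le S$, with $\Lambda(0,0)=0$. A family of pairs $(u_i,\theta_i)\in V\times\mathcal F$ is *consistent* if, for some profile and all $i,j$,

$$(u_i,u_j)=\Lambda\big((\theta_i,\theta_j),\|\theta_i\|\,\|\theta_j\|\big). \tag{2.4}$$

Since $\psi(\rho)\ge\rho$, this implies

$$\|u_i\|=\|\theta_i\|,\qquad (u_i,u_j)\ge(\theta_i,\theta_j),\qquad \|u_i-u_j\|\le\|\theta_i-\theta_j\|. \tag{2.5}$$

Let $0\le W\le S$, $\lambda\ge1$, $B=\Lambda(W,S)$ and $B'=\Lambda(W',\lambda S)$. Then

$$\min\{W'-W,(\lambda-1)B\}\le B'-B\le\max\{W'-W,(\lambda-1)S\}. \tag{2.6}$$

The lower bound follows from $B'-\lambda B\ge\min\{0,W'-\lambda W\}$ and $B\ge W$. For the upper bound, put $r=(\lambda-1)S$. The function $\Lambda$ is convex and homogeneous on $\{0\le W\le S\}$, so $\Lambda(W+r,S+r)\le B+r$. Hence $B'\le B+r+\max\{0,W'-W-r\}$.

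To solve the subproblems we shall deform them. Given $(u_k,\theta_k)$ and $0\le\omega\le1$, set

$$\Theta_k^\omega(y)=(1-\omega)\theta_k+\omega\Phi_{u_k}(y)+\sqrt{\omega(1-\omega)}\,\|\Phi_{u_k}(y)-\theta_k\|\,e_*. \tag{2.7}$$

For $\theta_k\perp e_*$ we have

$$\|\Theta_k^\omega(y)\|^2=(1-\omega)\|\theta_k\|^2+\omega\|\Phi_{u_k}(y)\|^2,\qquad \|\Theta_k^\omega(y)-\theta_k\|^2=\omega\|\Phi_{u_k}(y)-\theta_k\|^2. \tag{2.8}$$

A *chain* is a consistent family $(u_k,\theta_k)$, $0\le k\le N+1$, with $u_0=0$, $\theta_0=0$ and $\theta_{k+1}=\Theta_k^{\omega_k}(u_{k+1})$, where $\omega_k=1$ for $k<N$ and $0<\omega_N\le1$. A *root* of the chain is a vector $u^\star$ with $\|u^\star\|^2=t^\star$ such that the family stays consistent, with the same profile, when $(u^\star,\Phi(u^\star))$ is added. We write

$$t_k=\|u_k\|^2,\quad s_k=u_{k+1}-u_k,\quad \alpha_{jk}=(u_j,s_k),\quad a_k=\alpha_{kk},\quad D_k=\|s_k\|^2,$$

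and $\Delta_k=t_{k+1}-t_k=D_k+2a_k$, $\mu_k=1/\omega_k-1$. By (2.3), (2.5) and (2.8),

$$\big(1-\xi'(t_k)+\mu_k\big)\Delta_k=F(t_k)+\xi''(t_k)\,a_k^2. \tag{2.9}$$

**Lemma 2.2.** *Assume (1.7), and consider a chain with profile $\psi(\rho)=\rho$. Then $t_{N+1}\le\tau_{N+1}$. If $\omega_N=1$, then $(u_j,u_k)=\tau_j$ for $j\le k\le N+1$, and $\|u_k-u^\star\|^2=t^\star-\tau_k$ for every root $u^\star$.*

**Proof.** Suppose $(u_i,u_j)=\tau_i$ for $i\le j\le k$. If $j<k$ and $\alpha_{jk}=0$, then (2.3) and (1.8) give

$$\alpha_{j+1,k}=(\theta_{j+1},\theta_{k+1}-\theta_k)=\omega_k\,\xi'(\tau_j)\,\alpha_{j+1,k},$$

so $\alpha_{j+1,k}=0$. Since $\alpha_{0k}=0$, we get $\alpha_{jk}=0$ for all $j\le k$. By (2.9), $t_{k+1}\le\tau_{k+1}$, with equality if $\omega_k=1$. This completes the induction.

Finally, the numbers $m_k=(u_k,u^\star)$ satisfy $m_0=0$ and $m_{k+1}=\xi(m_k)+\xi'(m_k)(m_{k+1}-m_k)$. Thus $m_k=\tau_k$. ◇

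For other profiles, the last term of (2.9) pushes $t_k$ ahead of $\tau_k$. The next lemma shows that, in the quadratic case, the iterates nevertheless remain subcritical, however small $\sigma$ is.

**Lemma 2.3.** *Assume (2.1), and put $X_k=\bar t-t_k$. Consider a chain, with any profile, such that $3|a_k|\le X_k$ for $k\le N$. Then*

$$X_N>0,\qquad X_{N+1}>0,\qquad |a_N|\le0.31\,X_N.$$

*If $\omega_N=1$, then for $k\le N+1$ and every root $u^\star$,*

$$X_k\ge0.97\,\sigma,\qquad \|u_k-u^\star\|^2\le3\,\varepsilon_{k-4}.$$

**Proof.** *Step 1: identities.* Here $\xi'(t)=1-2(\bar t-t)$ and $\xi''=2$. From (2.9),

$$(2X_k+\mu_k)\Delta_k=X_k^2-\sigma^2+2a_k^2,\qquad F(t_{k+1})=\Delta_k^2-2a_k^2\ \text{ if }\omega_k=1. \tag{2.10}$$

Thus $\Delta_k\le\frac{11}{18}X_k$ whenever $X_k>0$, and so $X_0,\dots,X_{N+1}$ are positive.

For a pair $0\le j<k\le N$, put

$$A=(u_j,u_k),\quad B=(u_{j+1},u_k),\quad L=B-A,\quad Y=\bar t-A,\quad W=(\theta_{j+1},\theta_k),$$

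and $\alpha=\alpha_{jk}$, $\beta=\alpha_{j+1,k}$. Note that

$$2Y\ge X_j+X_k,\qquad 2(Y-L)\ge X_{j+1}+X_k. \tag{2.11}$$

Since $\Phi(u_k)-\theta_k=s_{k-1}\otimes s_{k-1}$, we have

$$R_{jk}:=(\theta_{j+1},\Phi(u_k)-\theta_k)=\alpha_{j,k-1}\,(2\alpha_{j+1,k-1}-\alpha_{j,k-1}).$$

In particular, $R_{k-1,k}=a_{k-1}(2\Delta_{k-1}-3a_{k-1})$. Formula (2.3) gives $W=\xi(A)+\xi'(A)L-R_{jk}$. Hence the inequality $W\le B$ reads

$$2YL\ge F(A)-R_{jk}=Y^2-\sigma^2-R_{jk}. \tag{2.12}$$

The same formula gives

$$(\theta_{j+1},\theta_{k+1})-W=\omega_k\,(\beta+R_{jk}+2L\alpha-2Y\beta). \tag{2.13}$$

*Step 2: the long steps.* Put $\varrho=\sigma/40$. Call $k\le N$ *early* if $\Delta_i\ge4\varrho$ for all $i<k$. We show by induction that every early $k$ satisfies

$$R_{jk}\ge-\varrho\,(X_{k-1}+X_k)\quad(j\le k-2), \tag{2.14}$$

$$R_{jk}\ge-2\varrho Y-8\varrho^2\quad(j\le k-1), \tag{2.15}$$

$$\Delta_k\ge0,\qquad -\varrho\le\alpha_{jk}\le\Delta_k/2\quad(j<k),\qquad -2\varrho\le a_k\le\Delta_k/2. \tag{2.16}$$

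The case $k=0$ is clear. Let $k\ge1$ be early. For $j\le i<k$, the induction hypothesis gives $|\alpha_{ji}|\le\Delta_i/2$. By (2.10), $F(t_{i+1})\ge\Delta_i^2/2>0$. Therefore

$$0=t_0<t_1<\dots<t_k<t^\star, \tag{2.17}$$

and $\Delta_k\ge0$.

We have $R_{jk}\le F(t_k)/2$ for all $j<k$. For $j\le k-2$, this follows from $R_{jk}\le\alpha_{j+1,k-1}^2\le\Delta_{k-1}^2/4$. For $j=k-1$, it follows from $F(t_k)-2R_{k-1,k}=D_{k-1}^2$.

Since $A\le t_k$, we have $F(A)\ge F(t_k)$, and (2.12) gives $L\ge0$. So $(u_j,u_k)$ is nondecreasing in $j\le k$, and $W\ge\xi(A)-F(A)=A\ge0$. For $j=0$, (2.12) gives $(u_1,u_k)\ge F(0)/(2\bar t)\ge t^\star/2$. Hence $B\ge t^\star/2$ for every $j<k$.

Apply (2.6) with $S=\sqrt{t_{j+1}t_k}$ and $\lambda=\sqrt{t_{k+1}/t_k}$, noting that $(\lambda-1)S\le\Delta_k/2$. In view of (2.13),

$$\beta>\Delta_k/2\ \Longrightarrow\ (2Y+\mu_k)\beta\le R_{jk}+2L\alpha, \tag{2.18}$$

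$$\beta<(\lambda-1)B\ \Longrightarrow\ (2Y+\mu_k)\beta\ge R_{jk}+2L\alpha. \tag{2.19}$$

These facts hold for the smaller positive indices too.

*Proof of (2.14).* Let $j\le k-2$. In this part only, $\alpha,\beta,B,L,Y,\lambda$ refer to the pair $(j,k-1)$, and $\Delta=\Delta_{k-1}$. Then $R_{jk}=\alpha(2\beta-\alpha)$. Since $X_{k-1}+X_k\ge\Delta+2\sigma$, it is enough to show that $R_{jk}\ge-\varrho(\Delta+2\sigma)$.

If $\alpha<0$, then $R_{jk}\ge-\varrho(\Delta+\varrho)$. If $0\le\alpha\le2\beta$, then $R_{jk}\ge0$. In the remaining case, $\alpha\ge0$ and $\beta<\Delta/4$. By (2.17), $\lambda-1\ge\Delta/(2t^\star)$, so $\beta<(\lambda-1)B$. With $r=\alpha/Y$, (2.19) and (2.12) yield

$$R_{jk}=rY(2\beta-\alpha)\ge r\big(R_{j,k-1}+(2L-Y)\alpha\big)\ge r(1-r)R_{j,k-1}-r^2\sigma^2.$$

To bound $r$, put $\gamma=\sqrt{F(t_{k-1})}$. Both $X_{k-1}$ and $\Delta_{k-2}$ are at least $\gamma$, so $2Y\ge2X_{k-1}+\Delta_{k-2}\ge3\gamma$. Also

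$$2X_{k-1}\Delta=\gamma^2+2a_{k-1}^2\le X_{k-1}\gamma+\tfrac13X_{k-1}\Delta,$$

so $\Delta\le3\gamma/5$. Thus $r\le\Delta/(2Y)\le1/5$. Using (2.15) for $k-1$, we obtain

$$R_{jk}\ge-\varrho\Delta-\tfrac85\varrho^2-\tfrac1{25}\sigma^2\ge-\varrho(\Delta+2\sigma).$$

*Proof of (2.15).* For $j\le k-2$, use (2.14) and (2.11). Let $j=k-1$. If $a_j\ge0$, then $R_{jk}\ge0$. If $a_j<0$, then $Y=X_j+|a_j|$, and $2\Delta_j\le X_j$ by (2.10). Hence

$$R_{jk}=-|a_j|\,(2\Delta_j+3|a_j|)\ge-2\varrho\,(Y+4\varrho).$$

*Proof of (2.16).* We use induction on $j$, starting from $\alpha_{0k}=0$. Let $j<k$ and $-\varrho\le\alpha\le\Delta_k/2$. By (2.10) and (2.11),

$$R_{jk}+2L\alpha\le(2X_k+\mu_k+2L)\Delta_k/2\le(2Y+\mu_k)\Delta_k/2.$$

So (2.18) forces $\beta\le\Delta_k/2$.

If $\beta<0$, then (2.19) gives $2Y\beta\ge R_{jk}-2\varrho L$. For $j\le k-2$, (2.14) and (2.11) give $R_{jk}\ge-2\varrho(Y-L)$, and so $\beta\ge-\varrho$. For $j=k-1$ we have $L=Y-X_k\le Y-4\varrho$, and (2.15) gives $\beta\ge-2\varrho$. The induction is complete.

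In particular, $|a_k|\le\frac{11}{36}X_k$ for every early $k$.

*Step 3: the short steps.* Let $m\le N$ be the first index with $\Delta_m<4\varrho$, if there is one. Put $p_k=\max\{D_k,|\Delta_k|\}$. By (2.16), $p_m\le\sigma/5$. Always $|a_k|\le p_k$ and $|D_k+a_k|\le p_k$. If $\omega_k=1$, then $-D_k^2\le F(t_{k+1})\le\Delta_k^2$ by (2.10).

Let $m<k\le N$, and suppose $p:=p_{k-1}\le\sigma/5$. Then $X_k^2\ge\sigma^2-p^2$, so $X_k\ge0.97\sigma$. By (2.5) and (2.8),

$$\begin{aligned}D_k&\le\|s_{k-1}\otimes s_{k-1}+\Phi'(u_k)s_k\|^2\\&=D_{k-1}^2+4(D_{k-1}+a_{k-1})(s_{k-1},s_k)+(1-2X_k)D_k+2a_k^2.\end{aligned}$$

Also $2X_k|\Delta_k|\le p^2+2a_k^2$. Together these give

$$2X_kp_k\le p^2+4p\sqrt{p\,p_k}+2a_k^2\le3p^2+2(p+|a_k|)\,p_k.$$

Inserting $|a_k|\le X_k/3$, we find $p_k\le0.68\,p$. Inserting then $|a_k|\le0.68\,p$, we find $p_k\le2.5\,p^2/\sigma$. Consequently $|a_k|\le\sigma/10\le0.31X_k$, and by induction

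$$p_k\le0.4\,\sigma\,q^{2^{k-m}}\quad(m\le k\le N),\qquad q=2.5\,p_m/\sigma\le1/2. \tag{2.20}$$

This proves the first assertion.

*Step 4: the error.* Let $\omega_N=1$ and $k\le N+1$. If $m$ does not exist, or $k\le m$, then $t_k<t^\star$ as in (2.17). If $k>m$, then $X_k^2\ge\sigma^2-p_{k-1}^2$. So $X_k\ge0.97\sigma$, and (2.20) gives $t_k-t^\star\le\sigma q^{2^{k-m}}$.

We claim that $q^{16}\le\vartheta^{2^m}$. By (2.10), $t^\star-t_{i+1}\le\mathcal N(t^\star-t_i)$. If $m\ge1$, it follows that $\sigma/10\le\Delta_{m-1}\le\varepsilon_{m-1}$, whence $\vartheta^{2^m}\ge21^{-2}$. If $m=0$, then $p_0=\tau_1<\sigma/10$ and $\vartheta\ge p_0/(p_0+2\sigma)\ge q/6$. The claim holds in both cases. Therefore

$$t_k-t^\star\le\min\{\varepsilon_{k-4},\,0.03\,\sigma\}\qquad(k\le N+1). \tag{2.21}$$

Put $y_k=t^\star-(u_k,u^\star)$, so that $\|u_k-u^\star\|^2=t_k-t^\star+2y_k$. In particular, $-2y_k\le t_k-t^\star$. The inequality $(u_{k+1},u^\star)\ge(\theta_{k+1},\Phi(u^\star))$ reads $y_{k+1}\le\mathcal N(y_k)$. If $y_k<0$, then (2.21) gives $\mathcal N(y_k)\le\mathcal N(2|y_k|)\le\mathcal N(\varepsilon_{k-4})$. Since $y_0=\varepsilon_0$, induction shows that $y_k\le\varepsilon_{k-4}$. With (2.21), this is the stated bound. ◇

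We return to the random problem, with $V=H$. The letter $C$ denotes constants independent of $n$, and all selections are measurable.

Let $G\colon\mathcal F\to H$ be the matrix $\delta^{-1/2}(G_0,\dots,G_d)$, with one more independent column of the same law for $e_*$. Then $\phi=G\Phi$. Put $J\theta=\Pi G\theta$. Problems (1.1) and (1.2) become

$$u=J\Phi(u),\qquad u_{k+1}=J\Phi_{u_k}(u_{k+1}).$$

Let $|\theta|_G=\|\theta\|+\|G\theta\|$. A union bound over nets of the unit sphere shows that w.h.p.

$$|x_1\otimes\dots\otimes x_p|_G\le C\,\|x_1\|\cdots\|x_p\|\qquad(p\le d,\ x_i\in H). \tag{2.22}$$

So $\Phi$ and $\Phi'$ are bounded and Lipschitz on each ball for the norm $|\cdot|_G$, uniformly in $n$.

An *exploration* is an orthonormal sequence $e_1,\dots,e_m$ in $\mathcal F$, with $m$ independent of $n$, in which each $e_i$ is a function of $Ge_1,\dots,Ge_{i-1}$. Let $P$ be the projection onto its span. An object is *determined* by the exploration if it is a function of $Ge_1,\dots,Ge_m$.

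By rotation invariance and induction on $m$, the vectors $Ge_i$ are independent with law $N(0,I/(\delta n))$. Given them, $G(I-P)$ has the law of $\widetilde G(I-P)$, where $\widetilde G$ is an independent copy of $G$. By the Gram–Schmidt process, an exploration can be extended so that its span contains any vector it determines. In the same way, finitely many explorations can be merged.

A random vector $\theta\in\mathcal F$ is *tame* if $\|\theta\|\le C$ w.h.p. and, for every $\epsilon>0$, there is an exploration whose span is w.h.p. within $\epsilon$ of $\theta$ in the norm $|\cdot|_G$.

Let $\psi_n(\rho)=\delta_n^{-1}\,\mathbb E(\Pi Z,\Pi Z_\rho)$, where $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,Z'$ and $Z'$ is an independent copy of $Z$. Let $\Lambda_n$ be the function $\Lambda$ formed from $\psi_n$.

**Lemma 2.4.** *(a) The function $\psi_n$ is a profile.*

*(b) Let $z_1,\dots,z_m$ be independent $N(0,I/(\delta n))$ vectors, and put $z_a=\sum a_iz_i$ for $a\in\mathbb R^m$. Uniformly for bounded $a,b$,*

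$$(z_a,z_b)=(a,b)/\delta+o(1),\qquad (\Pi z_a,\Pi z_b)=\Lambda_n\big((a,b),\|a\|\,\|b\|\big)+o(1).$$

*(c) If $\theta,\theta'$ are tame, then so are $\Phi(J\theta)$, $\Phi'(J\theta)J\theta'$, and the linear combinations of $\theta,\theta'$ with bounded random coefficients. For finitely many tame $\theta_i$, the pairs $(J\theta_i,\theta_i)$ satisfy (2.4) with $\Lambda_n$, up to $o(1)$.*

**Proof.** (a) Clearly $\psi_n(1)=1$. The Hermite expansion of $\Pi$ writes $\psi_n$ as a power series with nonnegative coefficients, so $\psi_n$ is convex on $[0,1]$. The map $\Pi$ is the nonexpansive gradient of a convex function. Hence $\Pi'$ exists almost everywhere, is symmetric, and satisfies $0\le\Pi'\le I$. Gaussian integration by parts gives

$$n\delta_n\psi_n'(\rho)=\mathbb E\operatorname{tr}\big(\Pi'(Z)\Pi'(Z_\rho)\big),\qquad \mathbb E\operatorname{tr}\Pi'(Z)=n\,\mathbb E(Z,\Pi Z)=n\delta_n.$$

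Thus $0\le\psi_n'\le1$.

(b) For fixed $a,b$, the means are as stated, and the variances are $O(1/n)$ by the Gaussian Poincaré inequality. A finite net gives uniformity.

(c) The assertion on linear combinations follows by merging explorations. The last assertion follows from (b) by approximation.

For the first one, take an exploration that approximates $\theta$ and $\theta'$ within $\epsilon$. Take a finite $\epsilon$–net of a large ball of its span, with fixed coordinates in the basis $e_i$. Extend the exploration by $\Phi(J\zeta)$ and $\Phi'(J\zeta)J\zeta'$, for all net points $\zeta,\zeta'$. By (b) and (2.22), these vectors approximate the required ones within $C\epsilon$, with $C$ independent of $\epsilon$. ◇

We need Gordon's inequality [11] in the following form. Let $(U_{ij})$ and $(U^\circ_{ij})$ be finite Gaussian arrays with the same means. Suppose the increments within a row have the same variances for both arrays, and the increments between different rows have variances at least as large for $U^\circ$. Then

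$$\mathbb E\min_i\max_jU_{ij}\ge\mathbb E\min_i\max_jU^\circ_{ij}.$$

This is usually stated for centered arrays, but common means do not affect the proof by Gaussian interpolation. Indeed, the approximation $-b^{-1}\log\sum_i(\sum_je^{bx_{ij}})^{-1}$ of the min–max has a Hessian that annihilates constants and has nonnegative entries between different rows.

**Lemma 2.5.** *Let an exploration determine a $\kappa$–Lipschitz map $\mathcal A\colon H\to\mathcal F$ and a compact set $\mathcal Y$ of triples $(w,y,b)\in H\times H\times\mathbb R$. Suppose that w.h.p. $\kappa$, $\|y\|$ and $\|\mathcal A(y)\|$ are at most $C$ on $\mathcal Y$. Let $z,h$ be $N(0,I/(\delta n))$ vectors, independent of each other and of $G$, and put*

$$w^\circ(y)=GP\mathcal A(y)+\|(I-P)\mathcal A(y)\|\,z.$$

*Then*

$$\min_{\mathcal Y}\big[\|w-G\mathcal A(y)\|-b\big]\ge\min_{\mathcal Y}\big[\|w-w^\circ(y)\|-\kappa(h,y)-b\big]-o(1).$$

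**Proof.** Condition on the exploration, and write each norm as a maximum over unit vectors $v$. With $\zeta=(I-P)\mathcal A(y)$, the random parts of the two arrays are

$$-(v,\widetilde G\zeta)\qquad\text{and}\qquad-\|\zeta\|(v,z)-\kappa(h,y).$$

The variance of an increment of the second exceeds that of the first by $1/(\delta n)$ times

$$\kappa^2\|y-y'\|^2-2(v,v')\big(\|\zeta\|\,\|\zeta'\|-(\zeta,\zeta')\big)\ge\kappa^2\|y-y'\|^2-\|\zeta-\zeta'\|^2\ge0.$$

The excess vanishes when $y=y'$. Gordon's inequality, extended to compact index sets by approximation, orders the conditional means of the two minima. Both minima have conditional variance $O(1/n)$, by the Poincaré inequality. ◇

The next result takes the place of the monotonicity argument that controls the subproblems in [2].

**Lemma 2.6.** *Fix $\kappa_0<1$. Let $\omega\in[0,1]$ and $\theta\in\mathcal F$ be random, with $|\theta|_G\le C$ w.h.p., and put $y=J\theta$. Then $\theta$ is tame in each of the following cases:*

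*(a) w.h.p. $\theta=\theta'+\omega\Phi'(x)y$ and $\xi'(\|x\|^2)\le\kappa_0^2$, where $x=J\theta''$ and $\theta',\theta''$ are tame;*

*(b) w.h.p. $\theta=\omega\Phi(y)$ and $\xi'(\|y\|^2)\le\kappa_0^2$.*

**Proof.** Fix $\kappa\in(\kappa_0,1)$. Let $\mathcal A$ be a $\kappa$–Lipschitz map determined by an exploration, with $\|\mathcal A(0)\|\le C$ w.h.p., and let $\epsilon>0$. We first find $\hat\theta$, in the span of an extension, such that w.h.p.

$$E(w):=\|w-G\hat\theta\|+\|\mathcal A(\Pi w)-\hat\theta\|\le C_*\big(\|w-G\mathcal A(\Pi w)\|+\epsilon\big) \tag{2.23}$$

for all $w$ in a given ball. Here $C_*$ depends only on $\kappa$ and $\delta$.

Extend the exploration by $\zeta_0=0$ and $\zeta_{i+1}=\mathcal A(J\zeta_i)$. Lemma 2.4(b) gives, as in (2.5),

$$\|\zeta_{i+1}-\zeta_i\|\le\kappa\|\zeta_i-\zeta_{i-1}\|+o(1).$$

After a fixed number of steps we obtain $\hat\theta$ with $\|\mathcal A(J\hat\theta)-\hat\theta\|\le\epsilon$ w.h.p.

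For $w$ in the ball, put $u=\Pi w$, $\zeta=\mathcal A(u)$ and $w^\circ=w^\circ(u)$. The vectors $w^\circ$ and $G\hat\theta$ are combinations of $Ge_1,\dots,Ge_m,z$, and their coefficient vectors are at distance $\|\zeta-\hat\theta\|$. Hence, uniformly in $w$,

$$\|w^\circ-G\hat\theta\|\le\delta^{-1/2}\|\zeta-\hat\theta\|+o(1),\qquad \|\Pi w^\circ-J\hat\theta\|\le\|\zeta-\hat\theta\|+o(1).$$

It follows that $\|\zeta-\hat\theta\|\le\epsilon+\kappa\|w-w^\circ\|+\kappa\|\zeta-\hat\theta\|+o(1)$. So

$$E(w)\le C_1\big(\|w-w^\circ\|+\epsilon\big)+o(1),\qquad C_1=C_1(\kappa,\delta). \tag{2.24}$$

We now use that $K$ is a cone. The vector $v=w-u$ lies in the polar cone and is orthogonal to $u$. For $r>0$, Moreau's decomposition gives

$$2(u,w^\circ+rh)-\|u\|^2\le\|\Pi(w^\circ+rh)\|^2,\qquad 2(v,w^\circ)-\|v\|^2\le\|w^\circ\|^2-\|\Pi w^\circ\|^2.$$

Adding these and using Lemma 2.4(b), we get $2r(h,u)\le\|w-w^\circ\|^2+r^2+o(1)$, uniformly for bounded $r$. Take $r$ to exceed $\|w-w^\circ\|$ by an arbitrarily small constant. This yields

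$$(h,\Pi w)\le\|w-w^\circ\|+o(1). \tag{2.25}$$

By (2.24) and (2.25),

$$\|w-w^\circ\|-\kappa(h,\Pi w)-(1-\kappa)E(w)/C_1\ge-\epsilon-o(1).$$

Lemma 2.5, applied to the triples $(w,\Pi w,(1-\kappa)E(w)/C_1)$, gives (2.23).

It now suffices to find finitely many such maps $\mathcal A$, one of which satisfies $|\mathcal A(y)-\theta|_G\le C\epsilon$ w.h.p., with $C$ independent of $\epsilon$. Then (2.23), with $w=G\theta$, gives $|\theta-\hat\theta|_G\le C\epsilon$, and we merge the extensions.

In case (a), take an exploration that approximates $\theta'$ and $\theta''$ within $\epsilon$. Use the maps

$$\mathcal A(v)=\zeta'+\omega'\,\Phi'(x')\big(Q_{x'}v+r\,x'/\|x'\|\big),\qquad x'=J\zeta''.$$

Here $Q_{x'}$ is the projection onto $x'^\perp$, and $x'/\|x'\|$ is read as $0$ if $x'=0$. The vectors $\zeta',\zeta''$ in the span, and the scalars $r$ and $\omega'\in[0,1]$, run over finite $\epsilon$–nets of bounded sets. These maps are $\sqrt{\xi'(\|x'\|^2)}$–Lipschitz.

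In case (b), let $r\ge0$ and $\omega'$ run over such nets. Use the maps whose component of degree $0$ is $\omega'\sqrt{\delta c_0}$, and whose component of degree $p\ge1$ is

$$\omega'\sqrt{\delta c_p}\;r^{p-1}\|v\|^{1-p}\,v^{\otimes p}.$$

They are $\sqrt{\xi'(r^2)}$–Lipschitz, because $1-\rho^p\le p(1-\rho)$ on $[-1,1]$.

In both cases, replace by $0$ any map whose Lipschitz bound exceeds $\kappa$. For small $\epsilon$, this does not affect the parameters nearest to the true ones, and (2.22) gives the required approximation. ◇

We can now prove the main result.

**Theorem 2.1.** *Assume (1.4) and (1.5). Fix $T>0$ with $\xi'(T)<1$, and let $\overline U=\{u:\|u\|^2\le T\}$.*

*Suppose first that (1.7) holds and $T>t^\star$.*

*(a) W.h.p. problem (1.1) has a solution $u^\star\in\overline U$. It satisfies $\|u^\star\|^2=t^\star+o(1)$, and the set of solutions in $\overline U$ has diameter $o(1)$.*

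*(b) If $d=2$, then for each fixed $k$ the iterate $u_k$ of (GNM) is defined w.h.p., and*

$$\|u_{k+4}-u^\star\|^2\le3\,(t^\star-\tau_k)+o(1). \tag{2.26}$$

*(c) If $K$ is a subspace and $d$ is arbitrary, then for each fixed $k$ the iterate $u_k$ is defined w.h.p., and*

$$\|u_{k+1}-u_k\|^2=\tau_{k+1}-\tau_k+o(1),\qquad \|u_k-u^\star\|^2=t^\star-\tau_k+o(1). \tag{2.27}$$

*Suppose next that (1.7) fails. Then $F(T)>0$.*

*(d) W.h.p. problem (1.1) has no solution in $\overline U$, and there are no points $u_0=0,u_1,\dots,u_k$ of $\overline U$ satisfying (1.2) with $k>T/F(T)$.*

**Proof.** We pass to the limit as follows. Consider finitely many tame vectors $\theta_i$, each expressed through the points $J\theta_j$ by means of $\Phi$ or (2.7), and an event whose probability does not tend to $0$. For infinitely many $n$, choose outcomes in the event along which the errors in Lemma 2.4(c) tend to $0$. Along a subsequence, the Gram matrix of the $J\theta_i$, the parameter $\omega$ and the profile $\psi_n$ converge. By (2.3), the limit is the Gram matrix of a consistent family. So an event that contradicts (2.4) in the limit has probability tending to $0$.

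When a vector is defined only on some event, we set it, and its parameter $\omega$, equal to $0$ elsewhere.

(a) We have $\xi(T)<T$. Suppose that $y=J(\omega\Phi(y))$ has a solution with $0\le\omega\le1$ and $\|y\|^2=T$. By (2.22) and Lemma 2.6(b), $\omega\Phi(y)$ is tame. In the limit, $T=\omega^2\xi(T)$, which is false. So w.h.p. there is no such solution, and homotopy invariance of the Brouwer degree gives a solution of (1.1) in $\overline U$.

If $u,u'\in\overline U$ are solutions, then $\Phi(u)$ and $\Phi(u')$ are tame. In the limit, $\|u\|^2=\|u'\|^2=t^\star$, and $q=(u,u')$ satisfies $F(q)\le0$ by (2.5). Since $F$ is strictly decreasing on $[-t^\star,t^\star]$, we get $q=t^\star$.

(b) Since $K$ is a cone, rescaling $u$ preserves the form of the problem and of (2.26). We may therefore assume (2.1). Put $\theta_0=0$ and $\theta_{i+1}=\Phi_{u_i}(u_{i+1})$. We prove by induction on $k$ that w.h.p. $u_0,\dots,u_k$ exist, that $\theta_0,\dots,\theta_k$ are tame, and that $3|a_i|\le X_i+o(1)$ for $i<k$.

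Assume this for some $k\ge0$. Then $X_k\ge0.97\sigma-o(1)$, trivially if $k=0$ and by Lemma 2.3 otherwise. Hence $\xi'(t_k)\le1-\sigma$ w.h.p. Consider the equation

$$y=J\Theta_k^\omega(y),\qquad0\le\omega\le1, \tag{2.28}$$

on the closure of the bounded open set

$$\Omega=\{y:\ 3\,|(u_k,y-u_k)|<X_k,\ \ \|y\|^2<\bar t\,\}.$$

For $\omega=0$, its right side is the constant $u_k\in\Omega$. For any solution in $\overline\Omega$, Lemmas 2.4(c) and 2.6(a) show that $\Theta_k^\omega(y)$ is tame.

Suppose there is a solution on $\partial\Omega$, and pass to the limit. If the limit of $\omega$ is $0$, then (2.5) and (2.8) give $y=u_k$, which is not a boundary point. Otherwise we obtain a chain with $N=k$ in which $3|a_N|=X_N$ or $X_{N+1}=0$. This contradicts Lemma 2.3. So w.h.p. the Brouwer degree gives a solution $y\in\Omega$ of (2.28) with $\omega=1$, that is, of (1.2).

The solution set of (1.2) is closed. Hence $u_{k+1}$ exists, and $\|u_{k+1}\|\le\|y\|$. By Lemma 2.6(a), $\theta_{k+1}$ is tame. Both $u_{k+1}$ and $y$ satisfy (2.9), with $\mu_k=0$, up to $o(1)$. Comparing the two relations gives

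$$a_k^2\le(u_k,y-u_k)^2+o(1)\le X_k^2/9+o(1).$$

This completes the induction. By (a), the limit of $u^\star$ is a root of the limiting chain. Lemma 2.3 now gives (2.26).

(c) Here $\psi_n(\rho)=\rho$. Repeat the induction of (b) for existence and tameness, with $\Omega=\{\|y\|^2<T\}$ and with Lemma 2.2 in place of Lemma 2.3. That lemma excludes solutions of (2.28) on $\partial\Omega$, and it gives (2.27).

(d) The function $F$ is nonnegative on $[0,\infty)$ and strictly decreasing on a neighborhood of $[0,T]$. Hence $F\ge F(T)>0$ on $[0,T]$.

For a solution $u\in\overline U$, Lemma 2.6(b) would give $F(\|u\|^2)=o(1)$, which is impossible. If $u_0,\dots,u_k\in\overline U$ satisfy (1.2), then $\theta_1,\dots,\theta_k$ are tame, by Lemma 2.6(a) and induction. In the limit, (2.9) gives $\Delta_i\ge F(T)$ for $i<k$. So $kF(T)\le T$. ◇

Estimate (2.26) concerns a fixed number of steps. For mixed complementarity problems we can follow the iteration to its limit.

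**Theorem 2.2.** *Assume (1.4), (1.5) and (1.7). Let $\overline U$ be as in Theorem 2.1, with $T>t^\star$. Let $K=\mathbb R_+^l\times\mathbb R^{n-l}$, where $l=l_n$, and suppose that $d=2$ or $l=0$. Then there is a constant $C$ such that w.h.p. $u^\star$ is the only solution of (1.1) in $\overline U$, all iterates of (GNM) exist, $u_k\to u^\star$, and*

$$\|u_{k+1}-u^\star\|\le C\,\|u_k-u^\star\|^2\quad\text{for all large }k.$$

**Proof.** Put $w^\star=\phi(u^\star)$. We first find constants $c,\epsilon>0$ such that w.h.p.

$$\|w-w'-\phi'(x')(\Pi w-\Pi w')\|\ge c\,\|w-w'\| \tag{2.29}$$

whenever $x'$ is within $\epsilon$ of $u^\star$ and $w,w'$ are within $\epsilon$ of $w^\star$. The constants below do not depend on $\epsilon$.

Since $\Phi(u^\star)$ is tame, it is w.h.p. within $\epsilon$, in $|\cdot|_G$, of one of finitely many vectors $\hat\theta$ with fixed coordinates in some exploration. We treat each of them separately. Put $\hat w=G\hat\theta$ and $x=\Pi\hat w$. We need only consider the case where $\|\hat\theta\|^2=t^\star+O(\epsilon)$ and $\|\hat\theta-\Phi(x)\|=O(\epsilon)$. Then $\kappa^2:=\xi'(\|x\|^2)$ stays away from $1$ for small $\epsilon$. Extend the exploration by $\Phi'(x)x$.

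Let $\mathsf D_0=\Pi'(\hat w)$. This is a diagonal projection, with $\mathsf D_0\hat w=x$ and trace $(\delta+o(1))n$. For $w,w'$ within $2\epsilon$ of $\hat w$, we have $\Pi w-\Pi w'=\mathsf D(w-w')$, where $\mathsf D$ is diagonal with entries in $[0,1]$.

The matrix $\mathsf D$ differs from $\mathsf D_0$ only where a coordinate of $w$ or $w'$ differs in sign from that of $\hat w$. Since $\hat w$ is Gaussian, w.h.p. at most $C\sqrt\epsilon\,n$ of its coordinates are smaller than $\sqrt{\epsilon/n}$ in modulus. At most $8\epsilon n$ of the others change sign. Let $\mathcal D$ be the set of all diagonal matrices with entries in $[0,1]$ that differ from $\mathsf D_0$ in at most $(C\sqrt\epsilon+8\epsilon)n$ places.

For a unit vector $v$ and $\mathsf D\in\mathcal D$, write $\mathsf Dv=rx+y$ with $y\perp x$, and put $\theta=\Phi'(x)\mathsf Dv$. Apply Lemma 2.5 to $\mathcal A=\Phi'(x)Q_x$ and the triples $(v-rG\Phi'(x)x,\,y,\,0)$. With $v^\circ=GP\theta+\|(I-P)\theta\|z$, we get

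$$\min_{v,\mathsf D}\|v-\phi'(x)\mathsf Dv\|\ge\min_{v,\mathsf D}\big[\|v-v^\circ\|-\kappa(h,\mathsf Dv)\big]-o(1). \tag{2.30}$$

By the law of large numbers and a finite net, w.h.p. $\|(\mathsf D-\mathsf D_0)h\|$ and $\|(\mathsf D-\mathsf D_0)v^\circ\|$ are at most $\epsilon'$ for all $v,\mathsf D$. Here $\epsilon'\ge\epsilon$ depends only on $\epsilon$, and tends to $0$ with it. Also $\|\mathsf D_0h\|=1+o(1)$ and $(h,\mathsf D_0v^\circ)=o(1)$. So the bracket in (2.30) is at least

$$(1-\kappa)\|v-v^\circ\|-O(\epsilon').$$

Put $\nu=\|v-v^\circ\|+\epsilon'$. Write $v^\circ=\lambda\hat w+v^\perp$, where $\lambda=(\theta,\hat\theta)/\|\hat\theta\|^2$. Then $v^\perp$ is a combination of finitely many Gaussian vectors independent of $\hat w$. Therefore

$$\mathsf Dv=\lambda x+\mathsf D_0v^\perp+O(\nu),\qquad (x,\mathsf D_0v^\perp)=o(1),\qquad \|\mathsf D_0v^\perp\|\le\|\theta\|+o(1).$$

Since $(\theta,\Phi(x))=\kappa^2(x,\mathsf Dv)$, we get $\lambda=\kappa^2\lambda+O(\nu)$. Thus $\lambda$ and $r$ are $O(\nu)$. Then $\|\theta\|\le\kappa\|\theta\|+O(\nu)$, so $\|\theta\|$ and $\|v^\circ\|$ are $O(\nu)$.

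As $\|v\|=1$, the number $\nu$ is bounded below by a positive constant. For small $\epsilon$, so is the right side of (2.30). Replacing $x$ by $x'$ costs only $O(\epsilon)$, and (2.29) follows.

Let $u$ be any solution in $\overline U$. By Theorem 2.1(a), it is within $o(1)$ of $u^\star$. Then (2.29), with $w=\phi(u)$, $w'=w^\star$ and $x'=u^\star$, gives $c\|u-u^\star\|\le C\|u-u^\star\|^2$. Hence $u=u^\star$.

By Theorem 2.1(b) or (c), there are $k_n\to\infty$ and $r_n\to0$ such that w.h.p. $\|u_{k_n}-u^\star\|\le r_n$. Let $\|x'-u^\star\|\le r_n$, and put

$$\Psi(w)=w-\phi(x')-\phi'(x')(\Pi w-x').$$

The solutions of the subproblem at $x'$ are the points $\Pi w$ with $\Psi(w)=0$, and $\|\Psi(w^\star)\|\le C\|x'-u^\star\|^2$. By (2.29) and invariance of domain, $\Psi$ has exactly one zero $w$ within $\epsilon$ of $w^\star$, and

$$\|\Pi w-u^\star\|\le\|w-w^\star\|\le C\,\|x'-u^\star\|^2. \tag{2.31}$$

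It remains to check that a solution $y$ of least norm equals $\Pi w$. We have $\|y\|^2\le t^\star+o(1)$ and $|\Phi_{x'}(y)-\Phi_{u^\star}(y)|_G=o(1)$. By Lemma 2.6(a), $\Phi_{x'}(y)$ is tame. So (2.3) gives

$$\big(1-\xi'(t^\star)\big)\big(\|y\|^2-t^\star\big)=\xi''(t^\star)\,(u^\star,y-u^\star)^2+o(1).$$

Both sides must be $o(1)$, and hence $\|y-u^\star\|=o(1)$. This holds for every selection of $x'$ and $y$, so it holds uniformly. The zero $G\Phi_{x'}(y)$ of $\Psi$ is then within $\epsilon$ of $w^\star$, and equals $w$. Thus (2.31) applies at every step $k\ge k_n$. ◇

We close by comparing the conditions on an example.

**Example 1.** Let $d=2$ and $c_1=0$, so that $f'(0)=I$. Put $\chi=2\delta\sqrt{c_0c_2}$. Condition (1.7) is $\chi<1$.

The first step has length $\sqrt{\delta c_0}+o(1)$. For a fixed unit vector $x$, the restriction of $\phi'(x)$ to $x^\perp$ has independent $N(0,2c_2/n)$ entries, so its norm is $2\sqrt{2c_2}+o(1)$. Hence

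$$M_0\,\eta\ge\chi\sqrt{2/\delta}-o(1).$$

Condition (1.3), like every condition that implies $2M_0\eta\le1$, therefore requires $\chi\le\sqrt{\delta/8}$. For the orthant and the semidefinite cone, this is one quarter of the range given by Theorem 2.1.

Now let $K=\mathbb R^n_+$, $c_0=0.48$ and $c_2=2$. Then

$$\xi(t)=0.24+t^2,\qquad t^\star=0.4,\qquad \sigma=0.1,\qquad \vartheta=2/3.$$

W.h.p. $M_0\eta>1.95$, whereas (1.3) needs $M_0\eta\le0.5$. The second subproblem is not even monotone. Indeed, $u_1$ is independent of $G_2$, so w.h.p. the symmetric part of $\phi'(u_1)$ has an eigenvalue at least $\sqrt{1.92}-o(1)>1$.

Nevertheless, by Theorem 2.2, (GNM) converges quadratically w.h.p. For $k=0,\dots,5$, the numbers $t^\star-\tau_k$ in (2.26) are approximately

$$0.4,\quad0.16,\quad4.92\cdot10^{-2},\quad8.12\cdot10^{-3},\quad3.05\cdot10^{-4},\quad4.64\cdot10^{-7}.$$

If $c_0$ is raised to $0.52$, then for each $T<1/2$ there is w.h.p. no solution with $\|u\|^2\le T$.
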